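# The Complexity of Predicting Slow Convergence in Integer Bound Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint solvers narrow the bounds of integer variables by sweeping through the constraints until nothing changes or a domain becomes empty. On large domains the number of sweeps, or *rounds*, can be exponential. For linear constraints, Bordeaux, Katsirelos, Narodytska, and Vardi determined how hard it is to know the outcome of this process. We ask how hard it is to know its *duration*, for a given order of the constraints. We prove that deciding whether propagation stops within a number of rounds written in binary is PSPACE-complete under each of three restrictions: unit coefficients, a sufficiently large fixed number of variables and constraints, or two variables per inequality. In the first two cases the fixpoint itself is computable in polynomial time. For unit coefficients we also give a fully polynomial approximation scheme for the number of rounds. If the solver uses two priority levels, on the other hand, even a rough estimate of its running time on unit constraints is PSPACE-hard.

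## 1. Introduction and Summary of the Results

Bound propagation repeatedly applies very simple narrowing steps, and it may need a number of them that is exponential in the bit length of the bounds. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) showed that this *slow convergence* has no general cure unless P = NP: deciding whether the propagators of a set of linear inequalities have a non-empty common fixpoint is NP-complete. A solver that cannot avoid a long run would at least like to foresee it. This paper studies whether it can. The length of the run turns out to be much harder to compute than its result, although in one important case it is easy to estimate.

### 1.1 How Slow Is Slow Convergence?

Take all domains to be $[0,10^8]$. The constraints

$$y \ge x+1, \qquad x \ge y+1$$

move each bound by about two units per round, and propagation fails after some 25 million rounds. Now append

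$$z \ge w+x, \qquad w \ge z .$$

After $t$ rounds the lower bound of $x$ is $2t$. The second cycle accumulates these values, so the lower bound of $z$ is $t(t+1)$, and propagation fails after about 7,000 rounds.

Both systems have the empty fixpoint, and both are refuted at once by Linear Programming. What distinguishes them is the way one cycle drives another. We shall see that such interactions can carry out any polynomial-space computation.

### 1.2 Prior Results on the Length of Runs

Bordeaux et al. distinguish the cost of one propagator (their Question 1) from the cost of finding a common fixpoint (their Question 2). We add a third question:

**Q3:** How hard is it to tell how long the standard algorithm takes to reach the fixpoint?

We know of no earlier complexity result on Q3. Berkholz and Verbitsky (2013) and Berkholz (2014) give worst-case bounds on the number of rounds of local consistency algorithms. Their domains are listed explicitly, so for a fixed level of consistency the rounds can simply be counted. Sofranac, Gleixner, and Pokutta (2021) define a measure of the progress of linear propagation and use it to compare algorithms.

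Hardness results are known for other iterations. The path of the simplex method is PSPACE-hard to predict for some pivoting rules (Adler, Papadimitriou, & Rubinstein, 2014; Fearnley & Savani, 2015). So are reachability for linear maps with rounding (Baier et al., 2020) and the running time of bounded integer linear loops, even in fixed dimension ("On the Termination of Linear Constraint Loops", 2026). Those iterations may move a coordinate in either direction, whereas bounds only tighten.

The closest work is that of Balaji, Kiefer, Novotný, Pérez, and Shirmohammadi (2019), who prove EXPTIME-completeness for iterated programs over $\{\max,+\}$. We borrow their idea of storing data on top of a growing offset. Their numbers, however, have exponentially many bits, and so do not fit in any domain that can be written in the input.

### 1.3 Main Results

The table summarizes the situation for linear inequalities. Its second column comes from Bordeaux et al. For a fixed number of variables it follows from their integer program for the fixpoints and the algorithm of Lenstra (1983).

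| Constraints | Non-empty fixpoint? | At most $T$ rounds? | Rounds up to a factor $1+\varepsilon$ |
|---|---|---|---|
| unit, two variables each | P | P (Prop. 4) | P |
| unit | P | PSPACE-complete (Prop. 1) | polynomial in the size and $1/\varepsilon$ (Prop. 4) |
| large enough fixed number of variables | P | PSPACE-complete (Prop. 2) | open |
| monotone, two variables each | NP-complete | PSPACE-complete (Prop. 3) | NP-hard (Prop. 5) |

The order of the constraints is part of the input. For the last class we also prove PSPACE-completeness for the length of the *best* schedule that empties a domain.

The hardness proofs cannot leave their answer in the fixpoint, which is too easy to compute. They record it in the timing: a bound either does or does not get one unit ahead in a certain round. The approximation scheme rests on a structural fact of independent interest. Up to the moment of failure, every bound obtained from unit constraints has a derivation tree of polynomial Strahler number.

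### 1.4 Outline

**Section 2** fixes the algorithm and states the decision problem. **Section 3** proves the three completeness results. **Section 4** gives the approximation scheme and shows two limits to extending it. **Section 5** concludes.

## 2. Formal Background

### 2.1 Linear Constraints and Their Propagators

A Constraint Satisfaction Problem (CSP) here consists of integer variables $x_1,\dots,x_n$ with non-empty initial domains $[l_i,u_i]$, and an ordered list of inequalities

$$\sum_i a_{i,k}\,x_i \ge c_k$$

with integer data, each involving at least one variable. Numbers are written in binary, and $d$ is the size of the largest domain. A constraint is *unit* if its coefficients lie in $\{-1,0,1\}$. It is *monotone TVPI* (two variables per inequality) if it has the form $ax-by\ge c$ with $a,b\ge0$.

We write $x_i^-$ and $x_i^+$ for the current bounds. Let $q_{i,k}$ be $c_k$ minus the maximum of $\sum_{j\ne i}a_{j,k}x_j$ over the current domains. The bound(R) propagator of variable $i$ and constraint $k$ is

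$$
\begin{aligned}
x_i^- &:= \max\bigl(x_i^-,\lceil q_{i,k}/a_{i,k}\rceil\bigr) &&\text{if } a_{i,k}>0,\\
x_i^+ &:= \min\bigl(x_i^+,\lfloor q_{i,k}/a_{i,k}\rfloor\bigr) &&\text{if } a_{i,k}<0.
\end{aligned}
$$

To *process* a constraint is to apply all its propagators. Their order does not matter, since none of them writes a bound that another reads. A domain becomes empty exactly when the constraint is *violated*, that is, when the maximum of its left-hand side is below $c_k$.

### 2.2 Rounds

A *round* processes each constraint once, in the order of the list. This is one pass through the main loop of the algorithm in Figure 1 of Bordeaux et al. The run stops when a domain becomes empty, in which case it *fails*, or when a round changes nothing. We denote by $\mathsf{rounds}(C)$ the number of the round in which the run on $C$ stops. Every earlier round removes a value, so $\mathsf{rounds}(C)\le nd$.

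**Decision Problem 1 (Number of Rounds)**
*INPUT: a CSP $C$ with linear inequalities, and an integer $T$ in binary.*
*QUESTION: Is $\mathsf{rounds}(C)\le T$?*

A simulation needs to store only the current bounds and a counter.

**Observation 1** *Decision Problem 1 is in PSPACE.*

### 2.3 Quantified Formulas

Let $\varphi(b_0,\dots,b_{\nu-1})$ be a formula in conjunctive normal form. Put $V_0=\varphi$ and

$$V_{j+1}(b_{j+1},\dots,b_{\nu-1})=\neg\bigl(V_j(0,b_{j+1},\dots,b_{\nu-1})\wedge V_j(1,b_{j+1},\dots,b_{\nu-1})\bigr). \tag{1}$$

Since $V_{j+2}=\exists b_{j+1}\forall b_j\,V_j$, the following is a restatement of the completeness of quantified Boolean formulas.

**Theorem 1** *(Stockmeyer & Meyer, 1973) Given $\varphi$, deciding whether $V_\nu$ is true is PSPACE-complete.*

## 3. The Exact Number of Rounds

### 3.1 Computing with Lower Bounds

A *rule* is an inequality

$$a\,x\ \ge\ \sum_j a_j\,y_j+c$$

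on distinct variables, with $a$ and all $a_j$ positive. We call $x$ its *head* and the $y_j$ its *body*. A *program* is a list of rules together with initial values. A round of the program executes, for each rule in turn,

$$x:=\max\Bigl(x,\ \Bigl\lceil \bigl(\textstyle\sum_j a_jy_j+c\bigr)/a\Bigr\rceil\Bigr).$$

This is what propagation does to the lower bounds. But a rule also lowers the upper bounds of its body, and these could meet the lower bounds too early. The next lemma prevents this, and turns the value of one variable into a stopping time.

**Lemma 1** *Let $\Pi$ be a non-empty program with at most three variables in each body, let $z$ be one of its variables, and let $T\ge1$, $B\ge1$ and $\theta$ be integers. Assume that:*

1. *$B$ bounds the absolute values of $\theta$, of all coefficients and constants, and of all values up to the end of round $T$;*
2. *there are weights $\omega_x\in[1,B]$ such that $a\,\omega_x\ge a_j\,\omega_{y_j}$ for every rule and every $j$.*

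*Then we can build in polynomial time a CSP $C$ such that $\mathsf{rounds}(C)\le T$ iff $z>\theta$ after $T$ rounds of $\Pi$. It adds to $\Pi$ four variables and five unit constraints, each on at most three variables.*

**Proof.** Let $K=5|\Pi|TB^3$, where $|\Pi|$ is the number of rules. Each variable of $\Pi$ ranges from its initial value to $K$. Four *timer* variables range over $[0,3KT]$. After the rules of $\Pi$ we list

$$t_1'\ge t_1+K,\qquad t_1\ge t_1',\qquad t_2'\ge t_2+K,\qquad t_2\ge t_2',$$

and last the *alarm*

$$z+t_1+t_2\le\theta+2KT. \tag{2}$$

The alarm changes only upper bounds. Until failure, therefore, the lower bounds follow $\Pi$, and those of the timers reach $K\tau$ in round $\tau$. In particular every round changes something. The alarm is not violated before round $T$, and in round $T$ it is violated iff $z^->\theta$. It remains to show that no other constraint fails before that moment.

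*Variables of $\Pi$.* Before round $T$ the alarm bounds $z$ by at least $\theta+2K\ge K$, which has no effect. Let $\mu$ be the minimum of $x^+/\omega_x$ over the variables of $\Pi$. Initially $\mu\ge 5|\Pi|TB^2$. While $\mu\ge0$, the upper bound that a rule proposes for $y_j$ is at least

$$\frac{a\,x^+}{a_j}-(2B^2+B)-1\ \ge\ \omega_{y_j}\,\mu-4B^2 .$$

So processing a rule lowers $\mu$ by at most $4B^2$. Hence $\mu\ge B$ up to the alarm of round $T$, and these domains stay non-empty.

*Timers.* Put $U_\tau=K(2T-\tau+1)-2B$. We claim that just before the alarm of round $\tau\le T$, all four upper bounds are at least $U_\tau$. For $\tau=1$ they equal $3KT-K\ge U_1$. The alarm of round $\tau$ leaves $t_i'^+\ge U_\tau$ untouched, and proposes for $t_i^+$ a value of at least $U_{\tau+1}$. The next round proposes $t_i'^+-K\ge U_{\tau+1}$ for $t_i^+$, and then $t_i^+$ for $t_i'^+$. This proves the claim. Since $U_\tau\ge KT$, these domains also stay non-empty. $\square$

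### 3.2 Unit Coefficients

Unit rules can add but cannot divide, so careless feedback doubles the values in every round. To run for exponentially many rounds we must keep the feedback linear. This still leaves enough memory to evaluate a quantified formula.

**Proposition 1** *Decision Problem 1 is PSPACE-complete for unit constraints with at most three variables each.*

**Proof.** Given $\varphi$, let $T=2^\nu$.

*A Boolean loop.* We first compute $V_\nu$ by repeating a list of instructions $T$ times. The registers $b_j$ start at 1 and all others at 0. The list has three parts.

1. For $j=0,\dots,\nu-1$, with $c_0$ standing for the constant 1:
$$p_j:=b_j\oplus c_j;\qquad b_j:=p_j;\qquad c_{j+1}:=c_j\wedge\neg b_j .$$
2. One instruction for each gate of a circuit of fan-in at most two computing $v_0:=\varphi(b_0,\dots,b_{\nu-1})$.
3. For $j=0,\dots,\nu-1$:
$$w_j:=\neg b_j\wedge v_j;\qquad p_j':=m_j\wedge b_j;\qquad m_j:=p_j'\vee w_j;\qquad v_{j+1}:=\neg(m_j\wedge v_j).$$

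Part 1 is a counter, which holds $\tau-1$ in round $\tau$. In part 3, $m_j$ keeps the value that $v_j$ had in the latest round with $b_j=0$.

We claim that $v_j=V_j(b_j,\dots,b_{\nu-1})$ in every round where $b_0=\dots=b_{j-1}=1$. This is clear for $j=0$. If $b_0=\dots=b_j=1$, the latest round with $b_j=0$ had all its other bits as they are now. So $m_j$ and $v_j$ are the two operands in Eq. 1, and the claim follows for $j+1$. In round $T$ we obtain $v_\nu=V_\nu$.

*Encoding by rules.* Every register is the target of exactly one instruction, which has one or two distinct operands other than the target. Represent register $r$ by two variables $r^{(0)}$ and $r^{(1)}$. The one named by the initial value of $r$ starts at 0, and the other at $-1$. Replace the instruction $r:=f(r_1,r_2)$ by the four rules

$$r^{(f(\alpha,\beta))}\ \ge\ r_1^{(\alpha)}+r_2^{(\beta)}+1,\qquad \alpha,\beta\in\{0,1\},$$

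and treat instructions with one operand in the same way.

Give each register a *height* $h(r)$, initially 0. Each execution of its instruction sets $h(r)$ to one plus the sum of the heights of the operands. Heights do not depend on the Boolean values. Every execution strictly increases $h(r)$: this is clear the first time, and afterwards each operand has increased since the previous execution.

We maintain the invariant that *the variable named by the current value of $r$ equals $h(r)$, and the other is smaller*. Indeed, the rule for the actual operand values proposes exactly the new height. The other rules propose less, and the two old values are also less.

*Size of the heights.* Group the instructions for $p_j,b_j$ into a pair, and likewise those for $p_j',m_j$. Let every other instruction form a group by itself. Apart from the partner within a pair, all operands come from earlier groups.

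Suppose that all heights start at most at 1, and that those of earlier groups stay at most $H\ge1$ for $T$ rounds. A single instruction then has height at most $2H+1$. The heights of a pair stay at most $1+T(2H+2)$. Both quantities are at most $5TH$. With $g$ groups, all heights are thus at most $B=(5T)^g$, a number of polynomial length.

One round acts on the heights as an affine map with non-negative integer coefficients. Applying the bound just proved to the all-ones start shows that its first $T$ iterates have coefficients at most $B$. Repeated squaring therefore yields, in polynomial time, the height $h^*$ of $v_\nu$ after round $T$.

Apply Lemma 1 with $z=v_\nu^{(1)}$, $\theta=h^*-1$ and all weights equal to 1. The run stops within $T$ rounds iff $V_\nu$ is true. $\square$

### 3.3 A Fixed Number of Variables

With large coefficients, rounding lets two variables act as a counter that can be incremented, decremented and tested.

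A *counter machine* has finitely many states and non-negative counters. In each step, its state and the set of counters that are zero determine the next state, and a change of $-1$, $0$ or $+1$ to each counter. Minsky (1967) simulates a Turing machine by a counter machine that holds the two halves of the tape as numbers. Applied to a polynomial-space machine for a PSPACE-complete language, this uses counter values and running time $2^{\mathrm{poly}}$. Making the final states absorbing gives the following.

**Theorem 2** *(after Minsky, 1967) There is a fixed counter machine for which the following is PSPACE-hard. We are given initial counter values and positive integers $R,T$, in binary, such that the counters stay in $[0,R]$ for $T$ steps. Is the machine in its accepting state after step $T$?*

**Proposition 2** *There is a constant $n_0$ such that Decision Problem 1 is PSPACE-complete for CSPs with at most $n_0$ variables and $n_0$ constraints, the coefficients being part of the input.*

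**Proof.** Let $W=2R$. During round $\tau+1$, a bit $\beta$ is represented by the value $\tau+\beta$, and a number $q\in[0,R]$ by $W\tau+q$. At the start of this round we have:

- a clock $o=\tau$;
- for each state $\sigma$, a bit $s_\sigma$ telling whether the machine is in $\sigma$ after $\tau$ steps;
- for each counter, with value $q$, two variables $x$ and $\bar x$ representing $q$ and $R-q$.

These conditions for $\tau=0$ give the initial values. All other variables start at 0. An old value never exceeds the one computed in the next round, so the maximum in an assignment does no harm. The rules come in four parts.

*Tests.* For each counter, the rules $We\ge x$ and $W\bar e\ge\bar x-R+1$ give $e=\tau+\lceil q/W\rceil$ and $\bar e=\tau+\lceil(1-q)/W\rceil$. These are the bits "$q>0$" and "$q=0$".

*Logic.* The rule $2y\ge y_1+y_2-1$ computes the conjunction of two bits. The rules $y\ge o$ and $y\ge y_j$ compute the disjunction of any set of bits $y_j$. Every function of the state and the test outcomes is a disjunction of conjunctions of the bits $s_\sigma,e,\bar e$. A fixed set of rules therefore computes the next state bits $s'_\sigma$. It also computes, for each counter, bits $y_+$ and $y_-$ telling whether it is incremented or decremented, and their negations $\bar y_+$ and $\bar y_-$.

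*Arithmetic.* For each counter we use

$$(W+2)\,x'\ge W(x+y_++\bar y_--1),\qquad (W+2)\,\bar x'\ge W(\bar x+y_-+\bar y_+-1).$$

If $q'$ is the next value of the counter, the first parenthesis on the right equals $(W+2)\tau+q'$. Hence

$$x'=W\tau+\Bigl\lceil q'-\frac{2q'}{W+2}\Bigr\rceil=W\tau+q',$$

because $0\le 2q'<W+2$. In the same way $\bar x'=W\tau+R-q'$.

*Copying.* The rules $x\ge x'+W$, $\bar x\ge\bar x'+W$, $s_\sigma\ge s_\sigma'+1$, $o'\ge o+1$ and $o\ge o'$ prepare the next round.

The numbers of variables and rules depend only on the machine. Condition 2 of Lemma 1 holds with weight $W$ for the variables that represent numbers and weight 1 for the others. Condition 1 holds with $B=W(T+2)$ and $\theta=T$. Taking for $z$ the bit of the accepting state completes the reduction. $\square$

### 3.4 Two Variables per Inequality

A two-variable rule cannot combine two values, and the alarm of Eq. 2 is no longer available. Instead we let a single value travel around the constraint graph, and use its position as memory. Five positions suffice, by the method of Barrington (1989) as applied to PSPACE by Cai and Furst (1991).

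**Theorem 3** *(Barrington, 1989) For every 5-cycle $\gamma$ on $\{1,\dots,5\}$ there are 5-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$.*

**Proposition 3** *For monotone TVPI constraints, Decision Problem 1 is PSPACE-complete. So is deciding whether a domain can be emptied by at most a given number (in binary) of propagator applications, chosen in any order.*

**Proof.** The second problem is in PSPACE by the theorem of Savitch (1970). We prove hardness of both from Theorem 1.

*A sequence of permutations.* Multiply permutations from left to right, and fix $\alpha,\beta$ for each $\gamma$ as in Theorem 3. For $b=(b_j,\dots,b_{\nu-1})$ we define a sequence $S_j(b,\gamma)$ of $5^j$ permutations whose product is $\gamma$ if $V_j(b)$ is true, and the identity otherwise. For $j=0$ this requirement defines the single term. The sequence $S_{j+1}(b,\gamma)$ is the concatenation of

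$$S_j(0b,\alpha),\quad S_j(1b,\beta),\quad S_j(0b,\alpha^{-1}),\quad S_j(1b,\beta^{-1}),$$

followed by $\gamma$ and $5^j-1$ identities. Let $T=5^\nu$, and let $\pi_0,\dots,\pi_{T-1}$ be the sequence $S_\nu$ for $\gamma=(1\,2\,3\,4\,5)$. Its product maps 1 to 2 iff $V_\nu$ is true.

The permutation $\pi_\tau$ can be found with constant memory by reading base-5 digits of $\tau$ in a fixed order. One pass, from the most significant digit, tracks the current 5-cycle and settles the case in which some digit is 4. If no digit is 4, then $b_j$ is the parity of digit $j$, and one more read per literal evaluates $\varphi$.

We can thus build a layered graph of polynomial size, with at least three layers of edges, whose first and last layers of nodes are both $\{1,\dots,5\}$. Each node outside the last layer has five outgoing edges, carrying the tests "digit $j$ equals $v$" for some $j$ and $v=0,\dots,4$. The path from $i$ whose tests $\tau$ passes ends at $\pi_\tau(i)$. Identify the last layer with the first, and call it layer 0.

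*Testing a digit.* Each node becomes a variable. Consider an edge from $x$ to $x'$ with the test "digit $j$ equals $v$". Put $M=5^{j+1}$ and $c=1-v5^j$. Introduce an *edge variable* $y$ and the two rules

$$My\ge(M+1)x+c,\qquad (M+1)x'\ge My-c-2M+5^j. \tag{3}$$

For an integer $x$ let $r=(x-v5^j)\bmod M$, so that $x$ passes the test iff $r<5^j$. The first rule proposes the value $y$ with $My=(M+1)x+c+(M-1-r)$. From this value the second rule proposes

$$x'=x-1+\Bigl\lceil\frac{5^j-r}{M+1}\Bigr\rceil .$$

So the edge transmits $x$ if the test is passed, and $x-1$ otherwise. For edges entering layer 0 we add $M+1$ to the right-hand side of the second rule, which adds one to the transmitted value. One *lap* around the graph uses $\ell\ge6$ rules.

Node variables range over $[-T,T]$, except that in layer 0 node 1 has lower bound 0 and node 2 has upper bound $T-1$. Edge variables range over $[-3T,3T]$.

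*Refuting walks.* A *walk* is a sequence of rules, the head of each being the body of the next. It maps integers to integers by composing the proposed values. It is *refuting* if it maps the initial lower bound of its first variable above the initial upper bound of its last.

A shortest refuting walk starts and ends at node variables, since Eq. 3 maps $y=-3T$ to at most $-T$, and maps $x\le T$ to at most $3T$. Suppose it has fewer than $\ell(T+1)$ rules. Starting from $-T$, it would end with a value of at most 1, which refutes nothing. So it starts from node 1 of layer 0 with value 0. Its value at a node is then at most the number of completed laps, hence at most $T$. It must therefore end at node 2 of layer 0, with value $T$, after exactly $T$ laps and with all tests passed. Such a walk carries the value $\tau$ throughout lap $\tau+1$, and so follows $\pi_0,\dots,\pi_{T-1}$. It exists iff $V_\nu$ is true.

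The shortest refuting walk thus has $\ell T$ rules if $V_\nu$ is true, and at least $\ell(T+1)$ otherwise. Some refuting walk always exists, because passing every test gives unbounded values. So there is no non-empty fixpoint, and the run can stop only by failure.

*From walks to runs.* For a rule $ax\ge a_1y+c$ and integers $y,w$ we have

$$\lceil(a_1y+c)/a\rceil\le w\iff y\le\lfloor(aw-c)/a_1\rfloor .$$

Two facts follow by induction on any sequence of applications. First, $x^-$ is the largest value brought to $x$ from an initial lower bound by a walk whose lower-bound propagators have been applied in order. Second, $x^+$ is the largest value that respects the initial upper bound at the end of every walk from $x$ whose upper-bound propagators have been applied in reverse order.

Hence a domain is emptied iff some refuting walk splits into a prefix applied forwards and a suffix applied backwards. The least number of applications that empties a domain is therefore the length of the shortest refuting walk. This proves the second statement.

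For the first statement, list the left rules of Eq. 3 for all edges, and then the right rules. A walk alternates between these two halves of the list. In $t$ rounds, and in either direction, every walk of at most $2t-1$ rules is applied, and no walk of more than $2t$ rules is. Take $t=\lceil(\ell T+2)/4\rceil$. Then $\ell T\le4t-2$ and $4t<\ell(T+1)$, so the run stops within $t$ rounds iff $V_\nu$ is true. $\square$

## 4. Estimating the Number of Rounds

The instances of Proposition 1 hide their answer in a difference of one round. We now show that, for unit constraints, only such fine distinctions are hard.

### 4.1 Events and Their Trees

Describe the state by the $N=2n$ numbers $p_i=x_i^--l_i$ and $p_{n+i}=u_i-x_i^+$, all initially 0. A unit propagator becomes an assignment

$$p_i:=\max\Bigl(p_i,\ c+\sum_{j\in J}p_j\Bigr),\qquad i\notin J. \tag{4}$$

A round is a fixed sequence of $P$ such assignments. For the analysis we repeat it forever, and we measure *time* in assignments. Call $p$ *failed* if $p_i+p_{n+i}>u_i-l_i$ for some $i$. Any vector above a failed one is failed. A state that is not failed has all its entries below $d$.

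An *event* is an execution of Eq. 4 that strictly increases $p_i$. Its *label* is $i$, and its *value* is the new value of $p_i$. Its children are the latest earlier events with labels $j\in J$, where these exist. Unfolding this relation gives the *tree* of the event. The value of a node is $c$ plus the values of its children. A proper descendant with the same label has a strictly smaller value.

The first lemma is a form of the Bellman–Ford argument for integer equations (Gawlitza & Seidl, 2007).

**Lemma 2** *A run on unit constraints that does not stop within $N+1$ rounds ends in failure.*

**Proof.** An event at time $s>P$ has a child later than $s-P$. Otherwise the same assignment would have produced the same value one round earlier. So an event of round $N+1$ is the top of a chain of $N+1$ events. Two of these share a label $i$, with values $V'<V$. For any $\delta\ge0$, executing the chain between them again turns $p_i\ge V'+\delta$ into $p_i\ge V+\delta$. Hence $p_i$ grows without bound. $\square$

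From now on we assume that the run fails, in round $T$.

### 4.2 A Bound on the Branching of the Trees

The *Strahler number* of a node is the least $\sigma\ge1$ such that all its children have number at most $\sigma$, and at most one has number $\sigma$. The number of a tree is that of its root. Two facts follow by induction from the leaves.

- **(S1)** A tree with at most $d$ leaves has number at most $1+\log_2d$.
- **(S2)** If a connected top part of a tree, containing the root, has number at most $a$, and each subtree hanging from it has number at most $b$, then the tree has number at most $a+b$.

Put $\lambda=1+\lceil\log_2(nd)\rceil$ and $k=2P+N\lambda^2$.

**Lemma 3** *The tree of any event in the first $T$ rounds has Strahler number at most $k$.*

**Proof.** For $j\ge0$, let *slab* $j$ consist of the rounds $t\ge1$ with

$$T-1-2^{j+1}<t\le T-1-2^j .$$

At most $\lambda$ slabs are non-empty, and they cover all rounds before $T-1$. Shifting a round of slab $j$ by $2^j$ takes it past the end of the slab, but not past round $T-1$. The *piece* of a node in a slab is the tree formed by that node and its descendants in the same slab.

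Let $e$ be a node in slab $j$, with label $i$ and value $V$. Let $A$ be a set of proper descendants of $e$ in its piece, all labelled $i$, none of which lies below another. We claim that $|A|<d$.

For a node $f$ of the piece that is neither in $A$ nor below $A$, let $A_f$ be the set of members of $A$ below $f$. We show, from the bottom up, that when the assignment of $f$ is executed again $2^j$ rounds later, it proposes at least the value of $f$ plus $|A_f|$. Consider its operands.

- For a child in $A$, the operand is now at least $V$, because $e$ has already occurred. It has gained at least one unit.
- For another child $f'$ in the piece, the operand has gained at least $|A_{f'}|$, by induction.
- No other operand has decreased.

Taking $f=e$ gives $p_i\ge V+|A|$ by round $T-1$. The state is not yet failed at that point, so $|A|<d$ as claimed.

In the piece of $e$, take as top part the union of the paths from $e$ to the nodes labelled $i$. By the claim it has at most $d$ leaves, so its number is at most $\lambda$ by (S1). Each subtree of the piece hanging from it is the piece of its own root, and does not contain the label $i$. By (S2) and induction on the number of labels, every piece has number at most $N\lambda$.

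Finally, the nodes of rounds $T-1$ and $T$, if there are any, form a top part with at most $2P$ nodes on each path. Its number is at most $2P$. Applying (S2) once for each slab gives the bound $k$. $\square$

### 4.3 An Approximation Scheme

Divide the rounds into *blocks* of $w$ rounds. The *accelerated run* starts from 0 and replaces Eq. 4 by

$$p_i:=\max\Bigl(p_i,\ c+\sum_{j\in J}q_j+\max_{j\in J}\,(p_j-q_j)\Bigr), \tag{5}$$

where $q$ is its own state at the start of the current block, and the inner maximum is 0 if $J$ is empty. Thus one operand is up to date and the others are frozen.

This kind of linearization, and its link with Strahler numbers, come from Newton's method on semirings (Esparza, Kiefer, & Luttenberger, 2010). There it serves to approach a fixpoint. Here it must also keep track of time.

**Lemma 4** *Let $\beta(w)$ be the first block after which the state of the accelerated run is failed. Then $T\le w\,\beta(w)\le T+kw$.*

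**Proof.** Since $p\ge q$, Eq. 5 proposes no more than Eq. 4. By induction the accelerated state is at all times at most the true state. This gives the first inequality.

For the second, consider an event of the true run with time $s$ and Strahler number $\sigma$. We claim that the accelerated run attains its value by time $s'=s+(\sigma-1)wP$. The assignment at time $s'$ is the linearization of the one at time $s$. By induction, the values of all the children are attained before $s'$. All children but at most one have number at most $\sigma-1$. Their values are attained before time $s'-wP$, hence by the start of the block containing $s'$, and so they are reflected in $q$. Eq. 5 may use the up-to-date operand for the remaining child. It therefore proposes at least the value of the event.

By Lemma 3, after $T+(k-1)w$ rounds the accelerated state is at least the true state after $T$ rounds. Hence $\beta(w)\le\lceil T/w\rceil+k-1$. $\square$

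**Proposition 4** *Given a CSP $C$ with unit constraints and a rational $\varepsilon\in(0,1]$, we can compute an integer $T'$ with*

$$\mathsf{rounds}(C)\le T'\le(1+\varepsilon)\,\mathsf{rounds}(C)$$

*in time polynomial in the input size and $1/\varepsilon$. If in addition each constraint has at most two variables, we can compute $\mathsf{rounds}(C)$ exactly in polynomial time.*

**Proof.** Run $N+1$ rounds directly. If the run has not stopped, then by Lemma 2 it fails in some round $T\le nd$.

For fixed $q$, Eq. 5 is linear over the $(\max,+)$ semiring, once we add a coordinate that is always 0. A round is thus a $(\max,+)$ matrix, and a block is its $w$-th power, which we compute by repeated squaring. We evaluate a block only when $q$ is not failed. The finite entries then have absolute value at most $wP(Nd+\max|c|)$. So a block costs time polynomial in the input size and $\log w$.

Let $M=k+\lceil2k/\varepsilon\rceil$. For $w=1,2,4,\dots$, start the accelerated run afresh and evaluate at most $M$ blocks. Stop at the first $w$ with $\beta(w)\le M$. By Lemma 4 this happens at the latest when $w\ge T$.

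If $w=1$, then $T\le M$ and we find $T$ by direct simulation. Otherwise Lemma 4 gives

$$M<\beta(w/2)\le 2T/w+k,$$

so $kw<\varepsilon T$. Then $T'=w\,\beta(w)$ lies between $T$ and $(1+\varepsilon)T$.

With two variables per constraint we have $|J|\le1$, and Eq. 4 is itself $(\max,+)$-linear. Matrix powers give the exact state after any number of rounds, and binary search finds $T$. $\square$

### 4.4 Does the Estimate Extend Further?

Proposition 4 assumes unit coefficients, and a schedule that gives every constraint its turn. Neither assumption can simply be dropped.

Solvers often give some propagators priority over others (Schulte & Stuckey, 2008). In the *two-level algorithm*, the input marks some constraints as *urgent*. The other constraints are processed in rounds as before, and after each of them the urgent ones are propagated, in rounds, to their own fixpoint. Failure stops the whole run. Its *cost* is the number of times a constraint is processed.

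**Proposition 5** *Let $L$ denote the input size.*

1. *Unless P = NP, no polynomial-time algorithm approximates $\mathsf{rounds}(C)$ within a factor $2^{o(L)}$ for monotone TVPI constraints.*
2. *Unless P = PSPACE, no polynomial-time algorithm approximates the cost of the two-level algorithm within a factor $2^{o(L)}$ for unit constraints.*

**Proof.** *Part 1.* It is NP-complete to decide whether propagation on a monotone TVPI system avoids failure (Bordeaux et al., 2011, building on Lagarias, 1985). Add to such a system the constraints $x<y$ and $y<x$, on new variables with domain $[0,H]$. If propagation on the original system fails, the run stops within $nd$ rounds, where $n$ and $d$ refer to that system. Otherwise it lasts at least $H/4$ rounds.

*Part 2.* Take the CSP of Proposition 1. After round $T$ it has $z^-=\theta+1$ if $V_\nu$ is true, and $z^-\le\theta$ otherwise. Add variables $s\in[0,1]$ and $x,y\in[0,H]$. Replace the alarm by

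$$z+t_1+t_2-s\le\theta+2KT,$$

and add the urgent constraints $x\ge y+s$ and $y\ge x$.

While $s^-=0$, the urgent constraints change nothing. The new alarm acts on $z,t_1,t_2$ as Eq. 2 does with threshold $\theta+1\le B$. By the proof of Lemma 1, nothing fails up to and including the alarm of round $T$. The bound $s^-$ stays at 0 before that alarm, which raises it to 1 iff $V_\nu$ is true.

If it does, the urgent cycle moves each bound by at most one unit per pass, at a cost of at least $H/2$. If it does not, the run fails at the latest at the alarm of round $T+1$, where the timers have gained a further $2K$. The cost is then $O(|\Pi|T)$.

In both parts, take for $\log_2H$ a sufficiently large polynomial in the size of the original instance. Then $L=\Theta(\log H)$, and the two cases differ by a factor $2^{\Omega(L)}$. $\square$

## 5. Conclusion

We have shown that the number of rounds of integer bound propagation is PSPACE-complete to determine. This holds in the two-variable case, where the fixpoint problem is NP-complete, and also in two cases where the fixpoint is easy. For unit coefficients the difficulty lies only in the precision. The duration of a round-based run can be estimated to any inverse-polynomial relative error in polynomial time, but a second priority level can turn a difference of one unit in a bound into an exponential difference in cost.

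Some questions remain. We do not know whether the number of rounds can be approximated in polynomial time for a fixed number of variables. We have made no attempt to minimize the constant $n_0$ of Proposition 2. Nor do we know whether that proposition holds with only two variables per inequality.
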